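\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,xspace}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\pmb{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\gap}{gap}
\newcommand{\selection}{\textsc{Selection}\xspace}
\newcommand{\mro}{\textsc{MRO}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Maximizing the Robust Objective of Random Selection Instances:
Optimal Value and a Threshold for the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goerigk and Maher generate benchmark instances for min-max optimization by
sampling a seed instance and then changing every cost by at most a budget $b$,
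keeping the sum of each scenario fixed, so that the robust optimum becomes as
large as possible. We determine how far this approach can be taken for their
main test problem: selecting $n/2$ out of $n$ items, with seed costs uniform on
$\{0,\ldots,C\}$. We consider $N=\lceil n^\alpha\rceil$ scenarios with
$\alpha$, $b$ and $C$ fixed. All results hold with high probability as
$n\to\infty$.

We find the optimal value of the generation problem up to $o(\sqrt{n\ln n})$
and identify an explicit threshold $\alpha^*\in(4/3,2)$. For $\alpha>\alpha^*$,
every optimal instance has an additive integrality gap of order
$\sqrt{n\ln n}$. For $\alpha<\alpha^*$, every optimal instance has gap
$O(\sqrt{\ln n}\,\ln\ln n)$, and one linear program solves the generation
problem to this accuracy. In the benchmark setting $N=n$, the seed needs
exponentially many nodes of branch-and-bound on variables to certify its value
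within a small multiple of $\sqrt n$, while the root relaxation of an optimally
hardened instance is accurate to $o(\ln n)$. Prescribing equal scenario sums
restores a gap of order $\sqrt n$, the largest possible for $N=n$.
\end{abstract}

\section{Introduction}

We study the min-max \selection problem
\[ \min_{\pmb{x}\in\X}\ \max_{i\in[N]}\ \pmb{c}^i\pmb{x}, \qquad
\X=\Big\{\pmb{x}\in\{0,1\}^n:\sum_{k\in[n]}x_k=n/2\Big\}, \]
where $\pmb{c}^1,\ldots,\pmb{c}^N\in[0,C]^n$ are cost scenarios. Test instances
for this problem are often obtained by sampling all costs uniformly. Goerigk
and Maher \cite{GM} proposed to use such an instance only as a seed. Their
model \mro (``maximize robust objective'') moves each cost by at most $b$,
preserves the sum of each scenario, and maximizes the optimal value of the
resulting robust problem. In their experiments, which use $N=n\le 70$ for
\selection, exact and heuristic solutions of \mro increased solution times by
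factors of up to several hundred. They also proved that \mro is
$\Sigma_2^p$-complete if the scenarios are chosen jointly from a general
polyhedron. Goerigk and Khosravi \cite{GK} extended the approach to other
robustness criteria. They noticed that it can reduce solution times for some
structured seeds, although it was effective on the uniform seeds of the min-max
problem.

Since \mro is expensive to solve, one would like to know what better algorithms
for it could achieve. How large can the robust objective be made, and what do
the maximizing instances look like? We answer the first question
asymptotically. For the second, we study the additive integrality gap, which is
the distance that a solver has to close between the linear relaxation and the
optimum.

To our knowledge, neither question has been analyzed in the literature. Doerr
\cite{Doerr} studied the multiplicative integrality gap of min-max \selection
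in the worst case. Additive gaps of random integer programs are known to be
small when there are far fewer constraints than variables \cite{DF,BDM}, and
they are linked to the size of branch-and-bound trees in \cite{DDM}. These
analyses use the independence of the data, which is lost when an optimizer
changes every entry. Bansal, Laddha and Vempala \cite{BLV} give upper bounds on
the discrepancy of random regular hypergraphs after adversarial changes. We
build on their technique, but need matching upper and lower bounds with the
exact leading constant, because this constant determines where the behavior of
\mro changes.

Let $N=\lceil n^\alpha\rceil$, and fix $\alpha>0$, an integer $C\ge2$ and a
budget $b\in(0,C]$. For $\xi$ uniform on $\{0,\ldots,C\}-C/2$, set
\[ \sigma^2=\E\,\xi^2,\qquad \tau^2=\E\min\{|\xi|+b,\,C/2\}^2,\qquad
\alpha^*=1+\sigma^2/\tau^2. \]
For uniform seeds, we prove that the following statements hold with high
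probability.
\begin{itemize}
\item The optimal value of \mro is
\[ \frac{Cn}{4}+(1+o(1))\sqrt{\frac{n\ln n}{2}\,
\max\big\{\alpha\sigma^2,\ (\alpha-1)(\sigma^2+\tau^2)\big\}} \]
(Theorem~\ref{th:value}). The two terms in the maximum are equal at
$\alpha=\alpha^*$.
\item If $\alpha>\alpha^*$, every optimal instance has gap
$\Theta(\sqrt{n\ln n})$, the largest possible order. If $\alpha<\alpha^*$,
every optimal instance has gap $O(\sqrt{\ln n}\ln\ln n)$, and no algorithm for
\mro can beat a single linear program by more than this amount
(Theorem~\ref{th:gap}). If in addition $b>C/2$, the gap is zero
(Theorem~\ref{th:large}).
\item For $N=n$, the seed has gap $\Theta(\sqrt n)$, and branching on variables
needs $2^{\Omega(n)}$ nodes to reduce it below a small multiple of $\sqrt n$
(Theorem~\ref{th:seed}). Optimal hardening therefore removes almost all of the
gap. If all scenarios are instead required to have the sum $Cn/2$, every
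optimal instance has gap $\Theta(\sqrt n)$ (Theorem~\ref{th:repair}).
\end{itemize}
These results are asymptotic and do not contradict the measurements in
\cite{GM}. Moreover, a small positive gap does not imply that an exact optimum
is easy to prove \cite{Jer}. For $b\le C/2$, our upper bounds concern additive
approximation only.

Section~\ref{sec:model} introduces the model and its relaxation. In
Section~\ref{sec:solve} we determine its optimal value. The integrality gaps of
generated instances are analyzed and compared with the seed in
Section~\ref{sec:gaps}. Section~\ref{sec:conc} lists the questions that remain.

\section{The Optimization Model and Its Linear Relaxation}\label{sec:model}

Throughout, $n$ is even and sufficiently large, $[n]=\{1,\ldots,n\}$, and
$\one$ is the all-ones vector. Implied constants may depend on $\alpha$, $b$,
$C$ and other fixed parameters. We write w.h.p.\ for ``with probability tending
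to one as $n\to\infty$''. Polynomial time means polynomially many real
arithmetic operations (including roots, logarithms and exponentials) and
solutions of linear programs of polynomial size.

The seed $\tilde{\pmb{c}}$ has independent entries $\tilde c^i_k$ that are
uniform on $\{0,\ldots,C\}$. We set
\[ \pmb{\xi}^i=\tilde{\pmb{c}}^i-\tfrac C2\one,\qquad
h_i=\tfrac12\sum_{k\in[n]}\tilde c^i_k . \]
As in \cite{GM}, scenario $i$ may be replaced by any real vector from
\[ \cU_i=\Big\{\pmb{c}^i\in[0,C]^n:\ \|\pmb{c}^i-\tilde{\pmb{c}}^i\|_\infty\le b,\
\sum_{k\in[n]}c^i_k=2h_i\Big\}, \]
and $\cU=\cU_1\times\dots\times\cU_N$. Let
$\cP=\{\pmb{x}\in[0,1]^n:\one\pmb{x}=n/2\}$. Note that the center
$\frac12\one$ of $\cP$ has cost $h_i$ under every $\pmb{c}^i\in\cU_i$. For an
instance $\pmb{c}=(\pmb{c}^1,\ldots,\pmb{c}^N)$, define
\[ \opt(\pmb{c})=\min_{\pmb{x}\in\X}\max_{i\in[N]}\pmb{c}^i\pmb{x},\qquad
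\lp(\pmb{c})=\min_{\pmb{x}\in\cP}\max_{i\in[N]}\pmb{c}^i\pmb{x},\qquad
\gap(\pmb{c})=\opt(\pmb{c})-\lp(\pmb{c}). \]
The generation problem is
\begin{equation} V=\max_{\pmb{c}\in\cU}\ \opt(\pmb{c}), \tag{\mro} \end{equation}
and we call its maximizers \emph{optimal instances}. Its relaxed counterpart is
$L=\max_{\pmb{c}\in\cU}\lp(\pmb{c})\le V$. The relaxed problem is easy, by a
standard minimax argument (compare \cite{BB}).

\begin{lemma}\label{lem:lp}
We have
\begin{equation}\label{eq:minimax}
L=\min_{\pmb{x}\in\cP}\ \max_{i\in[N]}\ \max_{\pmb{c}^i\in\cU_i}\pmb{c}^i\pmb{x},
\end{equation}
and an instance $\pmb{c}\in\cU$ with $\lp(\pmb{c})=L$ can be found by solving
one linear program with $O(nN)$ variables and constraints.
\end{lemma}
\begin{proof}
Let $L'$ be the right-hand side of \eqref{eq:minimax}. Clearly $L\le L'$. The
two inner maxima amount to a maximum over the convex hull of
$\bigcup_i\cU_i$. By the minimax theorem, $L'$ is thus the maximum of
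$\min_{\pmb{x}\in\cP}\sum_i\mu_i\pmb{c}^i\pmb{x}$ over $\pmb{c}\in\cU$ and
probability vectors $\pmb{\mu}$. A maximizer satisfies $\lp(\pmb{c})\ge L'$.
Dualizing the inner problem and substituting $\pmb{d}^i=\mu_i\pmb{c}^i$ gives
\begin{align*}
\max\ & \tfrac n2\,\pi-\sum_{k\in[n]}\rho_k\\
\text{s.t. } & \pi-\rho_k\le\sum_{i\in[N]}d^i_k && \forall k\in[n]\\
& \pmb{d}^i\in\mu_i\,\cU_i && \forall i\in[N]\\
& \one\pmb{\mu}=1,\quad \pmb{\mu}\ge\pmb{0},\quad \pmb{\rho}\ge\pmb{0}.
\end{align*}
The condition $\pmb{d}^i\in\mu_i\cU_i$ is linear in $(\pmb{d}^i,\mu_i)$. We
recover $\pmb{c}^i=\pmb{d}^i/\mu_i$ if $\mu_i>0$, and keep
$\tilde{\pmb{c}}^i$ otherwise.
\end{proof}

It is convenient to measure objective values on the scale
\[ H(\theta)=\frac{Cn}{4}+\sqrt{\frac{\theta\, n\ln n}{2}}. \]
Informally, \mro can choose between two strategies. The first exploits that the
largest $h_i$ are close to $H(\alpha\sigma^2)$. The average of slightly more
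than logarithmically many of these scenarios is an almost constant vector, and
any fixed budget makes it exactly constant. Every solution then costs at least
about $H(\alpha\sigma^2)$, whether it is integral or not. The second strategy
pushes all costs away from $C/2$, so that every integral solution is likely to
be expensive in some scenario. This reaches about
$H((\alpha-1)(\sigma^2+\tau^2))$. We will see that nothing is asymptotically
better than the better of the two.

As an example, for $C=100$ we have $\sigma^2=850$, and the budgets used in
\cite{GM} give the following thresholds.
\begin{center}
\begin{tabular}{r|rrrr}
$b$ & 1 & 2 & 5 & 20\\ \hline
$\tau^2$ & 899.5 & 949.0 & 1096.7 & 1787.2\\
$\alpha^*$ & 1.945 & 1.896 & 1.775 & 1.476
\end{tabular}
\end{center}
In general, $C(C+2)/12=\sigma^2<\tau^2\le C^2/4$, and so $4/3<\alpha^*<2$. The
setting $N=n$ lies below the threshold for every budget.

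Besides standard concentration and net arguments (see \cite{Ver}), we use three
known results. Let $Q(u)$ be the probability that a standard normal variable
exceeds $u$.
\begin{description}
\item[Cram\'er's theorem] \cite[Chapter~VIII]{Pet}. If $S$ is a sum of $n$
independent copies of a fixed bounded variable with mean zero and variance
$v>0$, then
$\Pr(S\ge u\sqrt{vn})=Q(u)\big(1+O((1+u^3)/\sqrt n)\big)$ uniformly for
$0\le u\le n^{1/6}$.
\item[Spencer's theorem] \cite{Spe,LSV,LM}. For $\pmb{A}\in[-1,1]^{J\times f}$
and $\pmb{x}\in[0,1]^f$ there is $\pmb{z}\in\{0,1\}^f$ with
$\|\pmb{A}(\pmb{z}-\pmb{x})\|_\infty=O(\sqrt{J+f})$. It can be found in
randomized polynomial time.
\item[Geman's theorem] \cite{Gem}. An $n\times n$ matrix of independent copies
of a fixed bounded variable with mean zero and variance $v$ has spectral norm
at most $3\sqrt{vn}$ w.h.p.
\end{description}

Every instance with costs in $[0,C]$ satisfies
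\begin{equation}\label{eq:universal}
\gap(\pmb{c})=O(\sqrt{n\ln n}),\qquad\text{and}\qquad
\gap(\pmb{c})=O(\sqrt n)\ \text{ if }N=n.
\end{equation}
To see this, round a fractional optimum, treating $\one$ as an additional row,
and then flip as few variables as needed to select exactly $n/2$ items.
Independent rounding and Hoeffding's inequality give the first bound, and
Spencer's theorem gives the second.

\section{Solving the Model on Random Seeds}\label{sec:solve}

An upper bound on $V$ has to cover all instances in $\cU$ at once. We therefore
only use random events that concern the seed. The analysis has four parts:
\begin{itemize}
\item Scenario sums (Section~\ref{sec:sums}): the location and spacing of the
largest $h_i$.
\item A common fractional solution (Section~\ref{sec:common}): a point at which
very few scenarios are nearly tight, however the seed is perturbed.
\item Rounding (Section~\ref{sec:round}): a method whose error depends only on
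the number of nearly tight scenarios.
\item The optimal objective value (Section~\ref{sec:value}): the resulting
upper bound and a matching construction.
\end{itemize}
We use the parameters
\[ \Delta=\sqrt{n/\ln n},\qquad
r=\big\lceil C^2(\alpha+3)\ln n\,(\ln\ln n)^2\big\rceil,\qquad
t_0=\frac{Cn}4+\frac{u_0\sigma\sqrt n}{2}, \]
where $u_0$ is defined by $NQ(u_0)=2r$. Since
$u_0=(1+o(1))\sqrt{2\alpha\ln n}$, we have $t_0=H(\alpha\sigma^2+o(1))$.

\subsection{Scenario Sums}\label{sec:sums}

\begin{lemma}\label{lem:sums}
Fix $K>0$. The following statements hold w.h.p., and only the constant in (c)
depends on $K$.
\begin{enumerate}
\item[(a)] $|h_i-Cn/4|\le t_0-Cn/4+O(\Delta\ln\ln n)$ for all $i\in[N]$.
\item[(b)] At least $r$ scenarios have $h_i\ge t_0$.
\item[(c)] Only $O(r)$ scenarios have $h_i\ge t_0-K\Delta$.
\item[(d)] The two largest $h_i$ differ by more than $\ln n$.
\end{enumerate}
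\end{lemma}
\begin{proof}
The $h_i$ are independent and symmetric around $Cn/4$, with variance
$\sigma^2n/4$. For $u\ge0$ we have $u\le-(\ln Q)'(u)\le u+1$. With
$\gamma=\sqrt{8\alpha}/\sigma$, Cram\'er's theorem therefore gives
\[ N\Pr(h_i\ge t_0+s\Delta)=(2+o(1))\,r\,e^{-(\gamma+o(1))s}
\qquad\text{for }|s|=O(\ln\ln n). \]
For $s=3\ln\ln n/\gamma$ this tends to zero, which together with symmetry
proves (a). The choices $s=0$ and $s=-K$ and Chebyshev's inequality prove (b)
and (c).

By the same two estimates,
$\Pr(t\le h_j\le t+\ln n)\le n^{-1/2+o(1)}/N$ uniformly for
$t\in[t_0,t_0+\sqrt n]$. The expected number of pairs $i\ne j$ with
$h_i\in[t_0,t_0+\sqrt n]$ and $h_j\in[h_i,h_i+\ln n]$ is thus
$n^{-1/2+o(1)}$ at most. Together with (a) and (b), this proves (d).
\end{proof}

\subsection{A Common Fractional Solution}\label{sec:common}

For $\pmb{x}\in\cP$, write $\pmb{y}=\pmb{x}-\frac12\one$ and
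\[ g_i(\pmb{y})=\max_{\pmb{c}^i\in\cU_i}\pmb{c}^i\pmb{y},\qquad
M(\pmb{y})=\min_{\nu\in\R}\|\pmb{y}-\nu\one\|_1 . \]
The largest possible cost of $\pmb{x}$ in scenario $i$ is $h_i+g_i(\pmb{y})$.
As $\one\pmb{y}=0$, we have $n|\nu|\le\|\pmb{y}-\nu\one\|_1$ for every $\nu$,
and hence $\|\pmb{y}\|_1/2\le M(\pmb{y})\le\|\pmb{y}\|_1$.

An entry of the seed can be raised by
$\overline d^i_k=\min\{b,C-\tilde c^i_k\}$ and lowered by
$\underline d^i_k=\min\{b,\tilde c^i_k\}$. Both quantities have the same mean
$\beta>0$. We first show that all groups of $r$ scenarios offer almost the same
room for perturbation.

\begin{lemma}\label{lem:avg}
W.h.p., every $I\subseteq[N]$ with $|I|=r$ and every
$\pmb{y}\in\cP-\frac12\one$ satisfy
\[ \Big|\frac1r\sum_{i\in I}g_i(\pmb{y})-\beta M(\pmb{y})\Big|
=O\Big(\frac{\|\pmb{y}\|_1}{\ln\ln n}+r\Big). \]
\end{lemma}
\begin{proof}
Let $\varepsilon=1/\ln\ln n$. Given $I$ and signs $\pmb{e}\in\{-1,1\}^I$, call
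item $k$ \emph{bad} if one of
\[ \frac1r\sum_{i\in I}e_i\xi^i_k,\qquad
\frac1r\sum_{i\in I}e_i(\overline d^i_k-\beta),\qquad
\frac1r\sum_{i\in I}e_i(\underline d^i_k-\beta) \]
exceeds $\varepsilon$ in absolute value. By Hoeffding's inequality, this has
probability at most $6e^{-2r\varepsilon^2/C^2}\le n^{-\alpha-2}$, and different
items are independent. The probability that some pair $(I,\pmb{e})$ has $r$ or
more bad items is therefore at most
$(2N\cdot n\cdot n^{-\alpha-2})^r=o(1)$. We assume that there is no such pair.
We also assume that every scenario of the seed has at least $n/4$ entries in
$\{1,\ldots,C-1\}$, which holds w.h.p.\ since $C\ge2$.

Now take any $I$ and $\pmb{y}$. Let $\nu$ be a median of the entries of
$\pmb{y}$, and $\pmb{w}=\pmb{y}-\nu\one$. Then $\|\pmb{w}\|_1=M(\pmb{y})$ and
$\|\pmb{w}\|_\infty\le1$. Choose a set $S$ of $n/2$ items such that $w_k\ge0$
on $S$ and $w_k\le0$ outside $S$. Define $d^i_k=\overline d^i_k$ for $k\in S$
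and $d^i_k=-\underline d^i_k$ otherwise. If
$\tilde{\pmb{c}}^i+\pmb{d}\in\cU_i$, then $\one\pmb{d}=0$, and so
\[ (\tilde{\pmb{c}}^i+\pmb{d})\pmb{y}=\pmb{\xi}^i\pmb{y}+\pmb{d}\pmb{w}
\le\pmb{\xi}^i\pmb{y}+\pmb{d}^i\pmb{w}=:G_i . \]
Thus $g_i(\pmb{y})\le G_i$. Using $\pmb{e}=\one$, and bounding the contribution
of each bad item by a constant, we find that the average of $G_i$ over $I$ is
within $O(\varepsilon\|\pmb{y}\|_1+r)$ of $\beta M(\pmb{y})$.

It remains to bound $G_i-g_i(\pmb{y})$. Let
$A_i=\sum_{k\in S}\overline d^i_k$ and $B_i=\sum_{k\notin S}\underline d^i_k$.
Our second assumption gives $A_i+B_i\ge\min\{b,1\}n/4$. We scale down the
positive or the negative part of $\pmb{d}^i$, whichever is larger, until the
entries sum to zero. The result is a feasible perturbation, which shows
\[ G_i-g_i(\pmb{y})\le\frac{|A_i-B_i|}{\max\{A_i,B_i\}}\,b\,\|\pmb{w}\|_1
=O\big(|A_i-B_i|\,\|\pmb{y}\|_1/n\big). \]
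Since $|S|=n/2$, we have
$A_i-B_i=\sum_{k\in S}(\overline d^i_k-\beta)-\sum_{k\notin S}(\underline d^i_k-\beta)$.
Choosing $e_i$ as the sign of $A_i-B_i$ shows that the average of $|A_i-B_i|$
over $I$ is at most $\varepsilon n+Cr$. As $\|\pmb{y}\|_1\le n$, the claim
follows.
\end{proof}

Let $\pmb{x}^*=\frac12\one+\pmb{y}^*$ be a minimizer in \eqref{eq:minimax}, and
set $s^*_i=L-h_i-g_i(\pmb{y}^*)\ge0$. Then
\begin{equation}\label{eq:slack}
\pmb{c}^i\pmb{x}^*\le L-s^*_i\qquad\forall\pmb{c}\in\cU,\ i\in[N].
\end{equation}

\begin{lemma}\label{lem:center}
There is a number $R_0=O(r)$, not depending on the seed, such that w.h.p.:
\begin{enumerate}
\item[(a)] $L=t_0+o(\sqrt n)$, and $s^*_i=t_0-h_i+o(\sqrt n)$ uniformly in $i$.
\item[(b)] At most $R_0$ scenarios have $s^*_i\le8\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Average the inequality $L\ge h_i+g_i(\pmb{y}^*)$ over $r$ scenarios with
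$h_i\ge t_0$. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:Llow}
L\ge t_0+\beta M(\pmb{y}^*)-O\Big(\frac{\|\pmb{y}^*\|_1}{\ln\ln n}+r\Big)
\ge t_0+\frac\beta4\|\pmb{y}^*\|_1-O(r).
\end{equation}
The center of $\cP$ shows $L\le\max_ih_i\le t_0+O(\Delta\ln\ln n)$. Hence
$\|\pmb{y}^*\|_1=O(\Delta\ln\ln n)=o(\sqrt n)$. Since
$|g_i(\pmb{y}^*)|\le C\|\pmb{y}^*\|_1$, this proves (a).

It also follows that the error in Lemma~\ref{lem:avg} at $\pmb{y}^*$ is at most
$K_1\Delta$ for some constant $K_1$. Let $K=2K_1+8$, and suppose that $r$
scenarios satisfy both $s_i^*\le8\Delta$ and $h_i<t_0-K\Delta$. Averaging over
them and using the first inequality of \eqref{eq:Llow} yields
\[ L-8\Delta<t_0-K\Delta+\beta M(\pmb{y}^*)+K_1\Delta
\le L-K\Delta+2K_1\Delta=L-8\Delta, \]
a contradiction. Statement (b) now follows from Lemma~\ref{lem:sums}(c).
\end{proof}

\subsection{Rounding}\label{sec:round}

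We round by a walk in the unit cube. It freezes constraints that have become
tight, as in \cite{LM}, and is guided by an exponential potential, as in
\cite{LRR}. The potential includes the remaining-variance term of \cite{BLV}.
What we need beyond these ideas is that the weight of this term can be taken
arbitrarily close to $1/2$, its value for a Gaussian variable. This is possible
because we stop the walk while only a small fraction of the directions is
blocked.

Call coordinate $k$ of $\pmb{x}\in[0,1]^n$ \emph{free} if $1/n\le x_k\le1-1/n$.

\begin{lemma}\label{lem:walk}
For $\varepsilon\in(0,1]$ there are $K,\lambda_0>0$, depending only on $C$ and
$\varepsilon$, with the following property. Let $\pmb{x}^0\in[0,1]^n$, let
$W_0\subseteq\R^n$ be a subspace of codimension at most $R$, and let
$0<\lambda\le\lambda_0$. For $j\in[J]$, let $\pmb{a}^j\in[-C,C]^n$ and
$s_j\ge0$. Set $q^j_k=((a^j_k)^2+\varepsilon)/2$ and
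\[ f_j(\pmb{x})=\lambda\big(\pmb{a}^j(\pmb{x}-\pmb{x}^0)-s_j\big)
+\lambda^2\sum_{k\in[n]}q^j_k\,x_k(1-x_k). \]
If $m\ge1$ and $\sum_je^{f_j(\pmb{x}^0)}\le m$, then we can find in polynomial
time a point $\pmb{x}\in[0,1]^n$ with at most $K(m+R)$ free coordinates such
that $\pmb{x}-\pmb{x}^0\in W_0$ and
$\pmb{a}^j(\pmb{x}-\pmb{x}^0)\le s_j+C$ for all $j$.
\end{lemma}
\begin{proof}
Let $K=8(C^2+1)/\varepsilon$ and
\[ \Psi(\pmb{x})=\sum_{j\in[J]}e^{f_j(\pmb{x})}+\frac mn\sum_{k\in[n]}x_k(1-x_k). \]
We start at $\pmb{x}^0$ and maintain $\Psi(\pmb{x})\le2m$. Suppose that the set
$F$ of free coordinates has $|F|>K(m+R)$. Call $j$ \emph{tight} if
$\pmb{a}^j(\pmb{x}-\pmb{x}^0)\ge s_j$. A tight index has $f_j(\pmb{x})\ge0$, so
there are at most $2m$ of them. Let $W$ consist of the vectors in $W_0$ that
are supported on $F$ and orthogonal to all tight $\pmb{a}^j$. Then
$\dim W\ge(1-2/K)|F|>0$. Draw $\pmb{d}$ uniformly from an orthonormal basis of
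$W$, and let $\pmb{x}'=\pmb{x}\pm\pmb{d}/n$ with an independent uniform sign.
Note that $\pmb{x}'\in[0,1]^n$.

We claim that $\E\,e^{f_j(\pmb{x}')}\le e^{f_j(\pmb{x})}$ for each $j$. Drop
the index $j$ and set $v_k=a_k+\lambda q_k(1-2x_k)$. Then
\[ f(\pmb{x}')-f(\pmb{x})=\pm\frac\lambda n\,\pmb{v}\pmb{d}
-\frac{\lambda^2}{n^2}\sum_kq_kd_k^2 . \]
Averaging over the sign and using $\cosh u\le e^{u^2/2}$ gives
\[ \E\,e^{f(\pmb{x}')-f(\pmb{x})}\le\E\,e^{\lambda^2Z/n^2},
\qquad Z=\tfrac12(\pmb{v}\pmb{d})^2-\sum_kq_kd_k^2 . \]
Let $p_k\in[0,1]$ be the sum of $d_k^2$ over the basis, so that
$\sum_{k\in F}(1-p_k)=|F|-\dim W\le2|F|/K$. For small $\lambda_0$ we have
$v_k^2/2-q_k\le-3\varepsilon/8$. By Bessel's inequality,
\[ \dim W\cdot\E Z\le\sum_{k\in F}\Big(\frac{v_k^2}2-q_k\Big)
+\sum_{k\in F}q_k(1-p_k)
\le\Big(-\frac{3\varepsilon}8+\frac\varepsilon8\Big)|F| . \]
Hence $\E Z\le-\varepsilon/4$. Moreover, $|Z|\le K'n$ for a constant $K'$
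depending only on $C$. As $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
\[ \E\,e^{\lambda^2Z/n^2}\le1+\frac{\lambda^2}{n^2}
\Big(-\frac\varepsilon4+\lambda^2K'^2\Big)\le1 \]
for small $\lambda_0$. This proves the claim.

The sum $\sum_kx_k(1-x_k)$ decreases by exactly $1/n^2$ in expectation. One of
the at most $2n$ possible points $\pmb{x}'$ therefore has
$\Psi(\pmb{x}')\le\Psi(\pmb{x})-m/n^3$, and we move to it. Since $\Psi\ge0$,
the walk ends after at most $2n^3$ steps. A step changes $\pmb{a}^j\pmb{x}$ by
at most $C$, and does not change it if $j$ is tight.
\end{proof}

Two applications of this lemma give a rounding method for all instances in
$\cU$.

\begin{lemma}\label{lem:round}
Fix $\theta>\max\{0,(\alpha-1)(\sigma^2+\tau^2)\}$. W.h.p., the seed has the
following property. Let $\pmb{c}\in\cU$ and $\pmb{x}^0\in\cP$, and let
$s_i\ge\max\{0,H(\theta)-h_i\}$ for $i\in[N]$. Suppose that $s_i\le2\Delta$
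holds for at most $R\le\ln^2n$ scenarios. Then we can find in randomized
polynomial time a solution $\pmb{z}\in\X$ with
\[ |\pmb{c}^i(\pmb{z}-\pmb{x}^0)|\le s_i+O(\sqrt{R+1})\qquad\forall i\in[N]. \]
\end{lemma}
\begin{proof}
Choose $\varepsilon,\eta\in(0,1)$ such that $v=\sigma^2+\tau^2+3\varepsilon$
satisfies $\alpha-\theta/v<1-\eta$. Let $t=H(\theta)-Cn/4$ and
$\lambda=4t/(vn)=\Theta(1/\Delta)$.

We need two properties of the seed. First, let
$\pmb{a}^i=\pmb{c}^i-\frac C2\one$. Then
$|a^i_k|\le\min\{|\xi^i_k|+b,C/2\}$, so by Hoeffding's inequality, w.h.p.\
$\|\pmb{a}^i\|_2^2\le(\tau^2+\varepsilon)n$ for all $i$ and all
$\pmb{c}\in\cU$. In the notation of Lemma~\ref{lem:walk}, this implies
$\sum_kq^i_kx^0_k(1-x^0_k)\le(\tau^2+2\varepsilon)n/8$. Second, consider
\[ \Phi=\sum_{i\in[N]}\exp\big(-\lambda(H(\theta)-h_i)
+\lambda^2(\tau^2+2\varepsilon)n/8\big). \]
Since $\lambda\to0$, we have
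$\E\,e^{\lambda(h_i-Cn/4)}=(\E\,e^{\lambda\xi/2})^n
\le e^{\lambda^2(\sigma^2+\varepsilon)n/8}$. Thus
\[ \E\,\Phi\le Ne^{-\lambda t+\lambda^2vn/8}=Nn^{-\theta/v}, \]
and Markov's inequality gives $\Phi\le n^{1-\eta}$ w.h.p.

Let $T=\{i:s_i\le2\Delta\}$, and let $W_0$ be the orthogonal complement of
$\one$ and the $\pmb{a}^i$ with $i\in T$. We apply Lemma~\ref{lem:walk} to the
vectors $\pm\pmb{a}^i$, $i\notin T$, with slacks $s_i-2\Delta$. The initial sum
of exponentials is at most $2e^{2\lambda\Delta}\Phi=O(n^{1-\eta})$. We obtain a
point $\pmb{x}^1$ with $O(n^{1-\eta})$ free coordinates, so that
$\sum_kx^1_k(1-x^1_k)=O(n^{1-\eta})$.

We apply the lemma again, starting at $\pmb{x}^1$, with the same vectors and
subspace, with all slacks equal to $\Delta$, and with $n^{-(1-\eta)/2}$ in
place of $\lambda$. Now the initial sum is at most
$2N\exp(-n^{\eta/2}/\sqrt{\ln n}+O(1))\le1$. We obtain a point
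$\pmb{x}^2\in\cP$ with $O(R+1)$ free coordinates such that
\[ \pmb{a}^i(\pmb{x}^2-\pmb{x}^0)=0\quad(i\in T),\qquad
|\pmb{a}^i(\pmb{x}^2-\pmb{x}^0)|\le s_i-\Delta+2C\quad(i\notin T). \]

Round all coordinates that are not free to the nearest integer, which moves the
point by at most one in the $1$-norm. Round the free coordinates by Spencer's
theorem, applied to the rows $\one$ and $\pmb{a}^i/C$ with $i\in T$. Finally,
flip $O(\sqrt{R+1})$ variables to restore the cardinality, and call the result
$\pmb{z}$. For $i\in T$ we have
$|\pmb{a}^i(\pmb{z}-\pmb{x}^2)|=O(\sqrt{R+1})$. For $i\notin T$, this quantity
is at most $C\|\pmb{z}-\pmb{x}^2\|_1=O(R+1)$, which is less than $\Delta-2C$.
The claim follows because
$\pmb{c}^i(\pmb{z}-\pmb{x}^0)=\pmb{a}^i(\pmb{z}-\pmb{x}^0)$.
\end{proof}

\subsection{The Optimal Objective Value}\label{sec:value}

\begin{theorem}\label{th:value}
Let $\theta^*=\max\{\alpha\sigma^2,(\alpha-1)(\sigma^2+\tau^2)\}$. W.h.p.,
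\[ L=H(\alpha\sigma^2+o(1))\qquad\text{and}\qquad V=H(\theta^*+o(1)). \]
\end{theorem}
\begin{proof}
The statement on $L$ follows from Lemma~\ref{lem:center}(a). For the upper
bound on $V$, fix $\theta>\theta^*$. By Lemma~\ref{lem:sums}(a), all numbers
$s_i=H(\theta)-h_i$ exceed $2\Delta$. Lemma~\ref{lem:round} with
$\pmb{x}^0=\frac12\one$ and $R=0$ shows $\opt(\pmb{c})\le H(\theta)+O(1)$ for
all $\pmb{c}\in\cU$.

Since $V\ge L$, it remains to prove that w.h.p.\ $V\ge H(\theta)$ for every
fixed $\theta$ with $0<\theta<(\alpha-1)(\sigma^2+\tau^2)$. Choose
$\varepsilon\in(0,b/C)$ such that $v=\sigma^2+(1-\varepsilon)^2\tau^2$
satisfies $\theta<(\alpha-1)v$. Let $\zeta^i_k$ have absolute value
$\min\{|\xi^i_k|+b,C/2\}$ and the sign of $\xi^i_k$, with an independent
uniform sign if $\xi^i_k=0$. Define
\[ \pmb{c}^i=\tfrac C2\one+(1-\varepsilon)\pmb{\zeta}^i+\nu_i\one,\qquad
\nu_i=\frac1n\sum_{k\in[n]}\big(\xi^i_k-(1-\varepsilon)\zeta^i_k\big). \]
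The entries of $\pmb{c}^i$ sum to $2h_i$, and w.h.p.\ $\max_i|\nu_i|=o(1)$. The
feasible values of $c^i_k-C/2$ form an interval of length at least $b/2$. Its
upper endpoint is $\zeta^i_k$ if $\zeta^i_k>0$, and its lower endpoint is
$\zeta^i_k$ otherwise. We have moved inwards from this endpoint by
$\varepsilon|\zeta^i_k|\pm o(1)$. This amount lies in $[0,b/2]$, because
$b/2\le|\zeta^i_k|\le C/2$. Hence $\pmb{c}\in\cU$ w.h.p.

For a fixed $\pmb{x}\in\X$ we have
\[ \pmb{c}^i\pmb{x}-\frac{Cn}4=\sum_{k\in[n]}
\Big(\frac{\xi^i_k}2+(1-\varepsilon)\zeta^i_k\big(x_k-\tfrac12\big)\Big). \]
Pair each selected item with an item that is not selected. The right-hand side
becomes a sum of $n/2$ independent, identically distributed, bounded variables
with mean zero and variance $v/2$. By Cram\'er's theorem,
\[ \Pr\big(\pmb{c}^i\pmb{x}\ge H(\theta)\big)=n^{-\theta/v+o(1)}\ge n/N. \]
The scenarios $\pmb{c}^i$ are independent, and so
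$\Pr(\opt(\pmb{c})<H(\theta))\le2^n(1-n/N)^N\le(2/e)^n$.
\end{proof}

In particular, for $N=n$ the leading term of $V-Cn/4$ does not depend on the
budget. Changing costs by at most one unit is asymptotically as effective as
redistributing them freely within each scenario.

\section{Integrality Gaps of Generated Instances}\label{sec:gaps}

\subsection{The Threshold}

We now come to the main result. Below the threshold, it applies to every
instance in $\cU$, and thus also to the output of heuristics: an instance can
only have a large gap if it is far from optimal for \mro.

\begin{theorem}\label{th:gap}
If $\alpha>\alpha^*$, then w.h.p.\ every optimal instance has gap
$\Theta(\sqrt{n\ln n})$. If $\alpha<\alpha^*$, there is a constant $K$ such
that w.h.p.\ the following holds.
\begin{enumerate}
\item[(a)] $V\le L+K\sqrt{\ln n}\ln\ln n$. The instance from Lemma~\ref{lem:lp}
is therefore optimal for \mro up to this additive error.
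\item[(b)] Given any $\pmb{c}\in\cU$, and without knowing the seed, we can find
in randomized polynomial time a solution $\pmb{z}\in\X$ with
\[ \gap(\pmb{c})\le\max_{i\in[N]}\pmb{c}^i\pmb{z}-\lp(\pmb{c})
\le K\big(V-\opt(\pmb{c})\big)+K\sqrt{\ln n}\ln\ln n . \]
\end{enumerate}
\end{theorem}
\begin{proof}
For $\alpha>\alpha^*$ we have $\theta^*>\alpha\sigma^2$. By
Theorem~\ref{th:value}, an optimal instance has gap at least
$V-L=\Omega(\sqrt{n\ln n})$. The upper bound is \eqref{eq:universal}.

For $\alpha<\alpha^*$, we can fix $\theta$ with
\begin{equation}\label{eq:theta}
\max\{0,(\alpha-1)(\sigma^2+\tau^2)\}<\theta<\alpha\sigma^2 .
\end{equation}
Given $\pmb{c}\in\cU$, which determines all $h_i$, we solve
\begin{equation}\label{eq:aux}
\begin{aligned}
\min\ & t\\
\text{s.t. } & s_i=t-\pmb{c}^i\pmb{x} && \forall i\in[N]\\
& s_i\ge\max\{0,H(\theta)-h_i\} && \forall i\in[N]\\
& \sum_{i\in[N]}\max\{0,4\Delta-s_i\}\le4\Delta R_0\\
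& \pmb{x}\in\cP .
\end{aligned}
\end{equation}
This becomes a linear program after introducing one variable for each summand.
In every feasible solution, at most $2R_0=O(r)$ scenarios have
$s_i\le2\Delta$. Lemma~\ref{lem:round} thus turns it into $\pmb{z}\in\X$ with
$\max_i\pmb{c}^i\pmb{z}\le t+E$, where
$E=O(\sqrt r)=O(\sqrt{\ln n}\ln\ln n)$.

We now construct a feasible solution of \eqref{eq:aux}. By
Lemmas~\ref{lem:sums}(a) and~\ref{lem:center}(a), uniformly in $i$,
\[ s^*_i=O(\sqrt{n\ln n})\qquad\text{and}\qquad
s^*_i-(H(\theta)-h_i)=\Omega(\sqrt{n\ln n}). \]
Hence there is a constant $\delta\in(0,1/2]$ with
$(1-\delta)s^*_i\ge H(\theta)-h_i$ for all $i$. Let $\pmb{x}'\in\cP$ attain
$\lp(\pmb{c})$, let $D=L-\lp(\pmb{c})\ge0$, and set
\[ \pmb{x}=(1-\delta)\pmb{x}^*+\delta\pmb{x}',\qquad
t=(1-\delta)L+\delta\lp(\pmb{c})=L-\delta D . \]
By \eqref{eq:slack}, we have $s_i\ge(1-\delta)s^*_i$, so the lower bounds on
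$s_i$ hold. By Lemma~\ref{lem:center}(b), all but $R_0$ scenarios have
$s_i>4\Delta$, and each of the others contributes at most $4\Delta$ to the sum.
The solution is therefore feasible, and our algorithm returns $\pmb{z}$ with
\[ \opt(\pmb{c})\le\max_{i\in[N]}\pmb{c}^i\pmb{z}\le L-\delta D+E . \]
For an optimal instance, this proves (a). For any instance, it gives
$\delta D\le V-\opt(\pmb{c})+E$, because $L\le V$. Since
$\max_i\pmb{c}^i\pmb{z}-\lp(\pmb{c})\le D+E$, statement (b) follows.
\end{proof}

\subsection{Large Budgets}

If the budget is large enough to make a single scenario constant, the optimal
instances can be described completely.

\begin{theorem}\label{th:large}
Let $\alpha<\alpha^*$ and $b>C/2$. W.h.p., $V=\max_ih_i$, and $\pmb{c}\in\cU$
is optimal if and only if the scenario with the largest sum is a constant
vector. Every optimal instance then has gap zero and can be solved exactly in
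randomized polynomial time.
\end{theorem}
\begin{proof}
Number the scenarios so that $h_1\ge h_2\ge\dots\ge h_N$. As
$2h_1/n=C/2+o(1)$, the set $\cU_1$ contains a constant vector.

Let $\pmb{c}\in\cU$. We apply Lemma~\ref{lem:round} with $\theta$ as in
\eqref{eq:theta}, $\pmb{x}^0=\frac12\one$ and $s_i=\max\{0,h_2-h_i\}$. Its
assumptions hold with $R=O(r)$ by Lemma~\ref{lem:sums}, since
$h_2\ge t_0\ge H(\theta)$. We obtain $\pmb{z}\in\X$ such that both $\pmb{z}$
and $\one-\pmb{z}$ cost at most $h_2+O(\sqrt r)$ in every scenario $i\ge2$. By
Lemma~\ref{lem:sums}(d), this is less than $h_1-C$.

If $\pmb{c}^1$ is constant, every point of $\cP$ costs $h_1$ in the first
scenario. Then $\lp(\pmb{c})=\opt(\pmb{c})=h_1$, and $\pmb{z}$ is an optimal
solution. If $\pmb{c}^1$ is not constant, there are a selected and an
unselected item with different costs in $\pmb{c}^1$. By exchanging them if
necessary, we can ensure $\pmb{c}^1\pmb{z}\ne h_1$, while the costs in the
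other scenarios change by at most $C$. As
$\pmb{c}^1\pmb{z}+\pmb{c}^1(\one-\pmb{z})=2h_1$, one of the two solutions now
costs less than $h_1$ in all scenarios. Thus $\opt(\pmb{c})<h_1$.
\end{proof}

\subsection{Comparison with the Seed}

We next show that for $N=n$, the small gap is caused by \mro and is not
inherited from the seed. We consider branch-and-bound trees in which every
inner node branches on $x_k=0$ or $x_k=1$ for a variable that is not yet fixed.
The bound of a node is the value of the linear relaxation under its fixings.
For random knapsack problems, exponential lower bounds on such trees go back to
Chv\'atal \cite{Chv}.

\begin{theorem}\label{th:seed}
Let $N=n$. There is $\kappa>0$, depending only on $C$, such that w.h.p.\
$\gap(\tilde{\pmb{c}})\ge\kappa\sqrt n$, and every such tree for
$\tilde{\pmb{c}}$ whose leaves all have bound at least
$\opt(\tilde{\pmb{c}})-\kappa\sqrt n$ has at least $2^{\kappa n}$ leaves.
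\end{theorem}
\begin{proof}
Let $\pmb{\Xi}$ be the matrix with rows $\pmb{\xi}^i$. By Geman's theorem,
w.h.p.\ $\|\pmb{\Xi}\|\le K_1\sqrt n$ with $K_1=3\sigma$. The function
$\varphi(\pmb{\mu})=\min_{\pmb{x}\in\cP}\pmb{\mu}\pmb{\Xi}\pmb{x}$ is then
$K_1n$-Lipschitz in the Euclidean norm. By duality,
$\lp(\tilde{\pmb{c}})-Cn/4$ is the maximum of $\varphi$ over all probability
vectors. The uniform vector shows that it is at least $-K_1\sqrt n$.

\emph{Step 1: Sparse multipliers give poor bounds.} We claim that there are
constants $\gamma,\delta>0$ such that w.h.p.
\begin{equation}\label{eq:sparse}
\varphi(\pmb{\mu})\le-\gamma n\|\pmb{\mu}\|_2
\quad\text{for all $\pmb{\mu}$ with at most $\delta n$ nonzero entries.}
\end{equation}
For a fixed unit vector $\pmb{\mu}$, the entries $Y_k$ of
$\pmb{\mu}\pmb{\Xi}$ are independent, have mean zero and variance $\sigma^2$,
and are sub-Gaussian with a constant depending only on $C$. Selecting the
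better item from each of $n/2$ pairs gives
$\varphi(\pmb{\mu})\le\sum_{k=1}^{n/2}\min\{Y_{2k-1},Y_{2k}\}$. Each summand
has mean $-\frac12\E|Y_1-Y_2|$. By H\"older's inequality,
\[ \E|Y_1-Y_2|\ge(2\sigma^2)^{3/2}\big/\big(\E(Y_1-Y_2)^4\big)^{1/2}=\Omega(1). \]
The summands are independent and sub-Gaussian, so
$\Pr(\varphi(\pmb{\mu})>-2\gamma n)\le e^{-\gamma'n}$ for some constants
$\gamma,\gamma'>0$. The unit vectors with at most $\delta n$ nonzero entries
have a $(\gamma/K_1)$-net of size at most
$\binom{n}{\lfloor\delta n\rfloor}(1+2K_1/\gamma)^{\delta n}$, which is at most
$e^{\gamma'n/2}$ for small $\delta$. A union bound, the Lipschitz property and
homogeneity prove \eqref{eq:sparse}.

\emph{Step 2: Optimal multipliers are spread out.} Let $0<\kappa_0\le1/4$
satisfy $K_1\sqrt{2\kappa_0}\le\gamma/2$. Consider a node with at most
$\kappa_0n$ fixed variables, with bound $B$ and optimal dual probability vector
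$\pmb{\mu}$. Any point of $\cP$ can be made feasible for this node by imposing
the fixings and restoring the sum on the other coordinates. This moves it by at
most $2\kappa_0n$ in the $1$-norm, and hence by at most $\sqrt{2\kappa_0n}$ in
the Euclidean norm. Therefore
\begin{equation}\label{eq:node}
-K_1\sqrt n\le B-Cn/4\le\varphi(\pmb{\mu})+K_1\sqrt{2\kappa_0}\,n\|\pmb{\mu}\|_2 .
\end{equation}
At most $\delta n$ entries of $\pmb{\mu}$ exceed $1/(\delta n)$, and the
remaining entries form a vector of norm at most $(\delta n)^{-1/2}$. By
\eqref{eq:sparse} and the Lipschitz property,
\[ \varphi(\pmb{\mu})\le-\gamma n\|\pmb{\mu}\|_2+(\gamma+K_1)\sqrt{n/\delta}. \]
Together with \eqref{eq:node}, this gives $\|\pmb{\mu}\|_2\le K_2/\sqrt n$ for
a constant $K_2$ that does not depend on $\kappa_0$. Using \eqref{eq:node} once
more,
\begin{equation}\label{eq:bound}
B\le\lp(\tilde{\pmb{c}})+K_1K_2\sqrt{2\kappa_0n}.
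\end{equation}

\emph{Step 3: Integral solutions have few nearly tight scenarios.} Let
$\delta'=1/(4K_2^2)$, and fix $\varepsilon>0$. For $\pmb{x}\in\X$ and an
integer $t$, the Berry--Esseen theorem gives
$\Pr(t-\varepsilon\sqrt n\le\tilde{\pmb{c}}^i\pmb{x}\le t)\le K_3\varepsilon$,
where $K_3$ depends only on $C$. The probability that this event occurs for at
least $\delta'n$ scenarios, for some $\pmb{x}\in\X$ and some
$t\in\{0,\ldots,Cn\}$, is at most
$2^n\cdot2^n(Cn+1)(K_3\varepsilon)^{\delta'n}$. This tends to zero if
$\varepsilon$ is small.

Hence w.h.p., an optimal solution $\pmb{z}$ of the seed has cost at least
$\opt(\tilde{\pmb{c}})-\varepsilon\sqrt n$ in fewer than $\delta'n$ scenarios.
Under the dual vector $\pmb{\mu}$ of the root, these scenarios have total
weight at most $\sqrt{\delta'n}\,\|\pmb{\mu}\|_2\le1/2$. Thus
\[ \lp(\tilde{\pmb{c}})\le\sum_{i\in[N]}\mu_i\,\tilde{\pmb{c}}^i\pmb{z}
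\le\opt(\tilde{\pmb{c}})-\varepsilon\sqrt n/2 . \]
Finally, choose $\kappa_0$ so small that $K_1K_2\sqrt{2\kappa_0}<\varepsilon/4$.
By \eqref{eq:bound}, every node of depth at most $\kappa_0n$ is feasible and
has bound less than $\opt(\tilde{\pmb{c}})-\varepsilon\sqrt n/4$. For
$\kappa=\min\{\kappa_0,\varepsilon/4\}$, none of these nodes can be a leaf, and
the theorem follows.
\end{proof}

\subsection{A Model with Equal Scenario Sums}

The first strategy of Section~\ref{sec:model} relies on the few scenarios whose
sums happen to be large. This suggests a small change to the model. Define
$\cU'$ in the same way as $\cU$, but with the constraint
$\sum_kc^i_k=Cn/2$ for every scenario. The center of $\cP$ then shows
$\lp(\pmb{c})\le Cn/4$ for all $\pmb{c}\in\cU'$, so any objective value above
$Cn/4$ contributes to the gap. To reach a large objective value with an
arbitrarily small fixed budget, we let groups of scenarios imitate the
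classical Hadamard example from discrepancy theory (see \cite{Spe}).

\begin{theorem}\label{th:repair}
Let $N=n$. W.h.p., an instance $\pmb{c}\in\cU'$ with
$\opt(\pmb{c})\ge Cn/4+\Omega(\sqrt n)$ can be constructed with $O(n^2)$
operations, and every maximizer of $\opt$ over $\cU'$ has gap
$\Theta(\sqrt n)$.
\end{theorem}
\begin{proof}
By the preceding remark and \eqref{eq:universal}, it suffices to give the
construction. Let $\ell$ be a large constant integer, and let $J$ be the
largest power of two with $2\ell J\le n$, so that $n<4\ell J$. Let
$\pmb{w}^1,\ldots,\pmb{w}^J$ be the rows of a Hadamard matrix of order $J$,
padded with zeros to length $n$. Fix disjoint groups $G_j^+,G_j^-$, $j\in[J]$,
of $\ell$ scenarios each. For a group $G$, write
\[ \frac1\ell\sum_{i\in G}\pmb{\xi}^i=\pmb{t}^G+\pmb{e}^G, \]
where $\pmb{t}^G$ is obtained by clipping each entry of the left-hand side to
$[-b/16,b/16]$. With $\rho=b/(2C)$, set
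\[ \pmb{c}^i=\tfrac C2\one+(1-\rho)(\pmb{\xi}^i-\pmb{t}^G)
\pm\tfrac b{16}\pmb{w}^j+\nu_i\one\qquad\text{for }i\in G=G_j^\pm . \]
For scenarios outside all groups, omit $\pmb{t}^G$ and $\pmb{w}^j$. The number
$\nu_i$ is chosen so that the entries sum to $Cn/2$. The entries of
$\pmb{\xi}^i$, and those of $\pmb{t}^G$, are independent, bounded and
symmetric. Hence w.h.p.\ $|\nu_i|\le b/16+o(1)\le b/8$ for all $i$. Then
$c^i_k-C/2$ differs from $(1-\rho)\xi^i_k$ by at most $b/4=\rho C/2$. It
follows that $0\le c^i_k\le C$ and $|c^i_k-\tilde c^i_k|\le b/2$, so
$\pmb{c}\in\cU'$.

Let $\pmb{E}$ be the $2J\times n$ matrix with rows $\pmb{e}^G$. Its entries are
independent copies of a fixed bounded symmetric variable. By Hoeffding's
inequality, their variance $v$ is at most $C^2e^{-\ell b^2/(128C^2)}$. We
choose $\ell$ so that $6\ell\sqrt v\le b/64$. Viewing $\pmb{E}$ as a submatrix
of an $n\times n$ matrix, Geman's theorem gives
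$\|\pmb{E}\|\le3\sqrt{vn}$ w.h.p.

Take any $\pmb{x}\in\X$, let $\pmb{y}=\pmb{x}-\frac12\one$, and let
$Z=\max\{0,\max_i\pmb{c}^i\pmb{x}-Cn/4\}$. The average of
$\pmb{c}^i\pmb{x}-Cn/4$ over $G=G_j^\pm$ equals
$(1-\rho)\pmb{e}^G\pmb{y}\pm\frac b{16}\pmb{w}^j\pmb{y}$. Therefore
\[ \tfrac b{16}|\pmb{w}^j\pmb{y}|\le Z+
\max\big\{|\pmb{e}^{G_j^+}\pmb{y}|,|\pmb{e}^{G_j^-}\pmb{y}|\big\}
\qquad\forall j\in[J]. \]
By orthogonality, $\sum_j(\pmb{w}^j\pmb{y})^2=J^2/4$. Taking Euclidean norms
over $j$ gives
\[ \frac{bJ}{32}\le Z\sqrt J+\|\pmb{E}\pmb{y}\|_2
\le Z\sqrt J+\frac32\sqrt v\,n\le Z\sqrt J+\frac{bJ}{64}. \]
Thus $Z\ge b\sqrt J/64=\Omega(\sqrt n)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For uniformly sampled \selection seeds in which half of the items are chosen,
we have determined asymptotically how far the robust objective can be raised
within a fixed budget. Below the threshold $\alpha^*$, which includes the case
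$N=n$, one linear program comes within $O(\sqrt{\ln n}\ln\ln n)$ of this limit,
and the instances that attain the limit have almost no integrality gap. A
generator that is meant to produce large gaps can either use a number of
scenarios above the threshold or, for $N=n$, prescribe equal scenario sums. In
both cases the optimal instances have gaps of the largest possible order.

Several questions remain open. We have not determined the gap at
$\alpha=\alpha^*$. For $\alpha<\alpha^*$ and $b\le C/2$, we do not know whether
the gap of optimal instances is bounded by a constant, or whether these
instances can be solved exactly in subexponential time. We have also not shown
that the model with equal sums exceeds the gap of the seed in the leading
constant. Finally, our constants are large, especially for small $b/C$.
Experiments would be needed to find the problem size at which the loss of the
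gap becomes visible, and to see whether equal sums improve the generated
instances in practice.

\end{document}
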